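# Program Synthesis in the Presence of Random Inaccuracies

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies of inaccurate data in Gold style learning usually let an adversary place the inaccuracies. We consider identification in the limit, with probability one, of programs for finite valued computable functions when each value is observed once through a memoryless random channel. We characterize the pairs of channels $W,V$ for which every class identifiable through $W$ is identifiable through $V$. The comparison has a sharp threshold, given by a ratio $\rho(W,V)$ of relative entropies. If $\rho<1$, then inclusion holds. If $\rho>1$, then some class identifiable through $W$ cannot be identified through $V$ with any fixed positive probability.

It follows that random omissions, at any rate below one, cost no more than finitely many imperfections, whereas random errors give a strict hierarchy. We also find the exact amount of tolerance for adversarial imperfections that guarantees tolerance for random errors of rate $p$. It is $c\sqrt{n\ln\ln n}$ imperfections among the first $n$ arguments, where $c=\sqrt{p(1-p)/2}\,/(1-2p)$.

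## 1 Introduction

Imagine a scientist who performs experiments $0,1,2,\ldots$ and, after each one, proposes a program meant to predict all the outcomes. In the model of Gold [13], the scientist succeeds if the proposals settle on a correct program. Suppose now that no experiment can be repeated, and that the scientist must choose between two instruments. The first fails to give a reading $99\%$ of the time. The second always gives a reading, but is wrong once in a million times. Which instrument allows more classes of functions to be learned? We show that the first one does, and we answer the same question for arbitrary memoryless instruments with finitely many inputs and readings.

Identification from data with finitely many inaccuracies was studied by Schäfer-Richter [19], Osherson, Stob and Weinstein [18], and Fulk and Jain [12]. Jain [15] argued that inaccuracies should be allowed to spread over the whole graph of a function. He measured them by density and obtained strict hierarchies for spurious data, for missing data, and for their mixture. As he pointed out, the inaccuracies in his model are adversarial rather than random. We ask his two questions for random inaccuracies: how does learning power depend on their amount, and how does one type trade against another?

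Describe an instrument $W$ by the distribution $W_u$ of its reading when the true value is $u$. If the true value is drawn from a distribution $\pi$, write $\pi W$ for the distribution of the reading. Let $\rho(W,V)$ be the best constant in the inequality
$$D(\pi W\,\|\,W_u)\le \rho\, D(\pi V\,\|\,V_u)\qquad\text{for all }u\text{ and }\pi,$$
where $D$ is relative entropy. Our results are as follows.

- Everything identifiable through $W$ is identifiable through $V$ if $\rho<1$, and not if $\rho>1$. A second criterion, stated in terms of finite blocks of data, is necessary and sufficient in all cases, including $\rho=1$ (Theorem 20).
- For random missing data and random spurious data, the hierarchy collapses to identification with finitely many imperfections (Corollary 21). For random errors it is strict, and two explicit numbers govern the tradeoff between errors and omissions (Theorem 22).
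- For $\{0,1\}$-valued functions, random errors of any rate below $1/2$ are less harmful than adversarial imperfections of density zero. The exact boundary is given by a law of the iterated logarithm (Theorem 25).

The closest work in learning theory concerns identification of computable measures from random samples [2, 5, 21]. Barmpalias, Fang and Stephan [2] show that learning measures is equivalent to learning their parameters, provided the parameters lie in an effectively closed set on which the measures are pairwise effectively orthogonal. That hypothesis is not available here, and our separations show that the equivalence fails without it.

Our block criterion is a one bit form of covert communication [3, 9, 11, 22]. Bloch [9] showed, for binary inputs, that covert communication needs no key when the receiver's channel has the larger relative entropy between its two inputs. Theorem 13 is a variant of this fact. It uses the known device of hiding a signal in a random time slot [4]. The converse needed here must exclude even one bit that is hidden in total variation, and we prove it in Theorem 19. The condition $\rho\le1$ is a weakening of the "less noisy" order of Körner and Marton [16], which allows a mixture in both arguments of $D$.

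Sections 2 and 3 contain the definitions. Section 4 proves the separations, Section 5 proves the inclusions and the threshold, and Section 6 compares random with adversarial inaccuracies.

## 2 Preliminaries

### 2.1 Notation

$\mathbb N$ is the set of natural numbers, $\subset$ is proper inclusion, and $\varphi$ is an acceptable programming system. For $a\in\mathbb N$, $\varphi_i=^a f$ means that $\varphi_i$ is undefined or differs from $f$ on at most $a$ arguments. The relation $=^*$ allows finitely many exceptions. Unless stated otherwise, $a$ ranges over $\mathbb N\cup\{*\}$.

Fix a finite set $A\subseteq\mathbb N$ with at least two members. $\mathcal R_A$ is the class of computable functions from $\mathbb N$ to $A$. **All classes in this paper are subclasses of $\mathcal R_A$.** The word formed by the first $n$ terms of a sequence $h$ is $h[n]$. A *finite variant* of a sequence is a sequence over the same alphabet that differs from it in finitely many places. A set of sequences is *effectively closed* if it consists of the sequences having no prefix in a given r.e. set of words.

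For probability measures $\mu,\mu'$, let $\|\mu-\mu'\|=\sup_E|\mu(E)-\mu'(E)|$. This distance is subadditive over products and does not increase when coordinates are discarded. On infinite sequences it is the supremum of the distances on finite sets of coordinates. It equals $1$ exactly when the measures are mutually singular. On a finite set,
$$D(\mu\|\mu')=\sum_y\mu(y)\ln\frac{\mu(y)}{\mu'(y)}.$$
This is finite exactly when $\mu\ll\mu'$, that is, when $\mu'(y)=0$ implies $\mu(y)=0$.

A *tail event* is a Borel set of sequences closed under finite variation. We freely use the Borel–Cantelli lemma and the zero-one laws of Kolmogorov and Lévy.

### 2.2 Identification with Adversarial Inaccuracies

A *machine* $\mathbf M$ is a total computable map from finite sequences of data to programs. It $\mathbf{Ex}^a$-*succeeds* for $f$ on an infinite sequence if its conjectures converge to some $i$ with $\varphi_i=^af$. It $\mathbf{Bc}^a$-*succeeds* if, from some time on, each conjecture $i$ satisfies $\varphi_i=^af$ [10]. The superscript $0$ is omitted.

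An *information sequence* $G$ is a sequence of pairs $(x,y)$ in any order. An argument $x$ is *affected*, relative to $f$, if some pair $(x,y)$ lies in the symmetric difference of the content of $G$ and the graph of $f$. Let $\mathrm{err}_n(G,f)$ be the number of affected arguments below $n$.

**Definition 1** [12, 15] $G$ is $*$-*imperfect* for $f$ if the above symmetric difference is finite. It is $d$-*Dimperfect* for $f$ if $\limsup_n \mathrm{err}_n(G,f)/n\le d$. A class $\mathcal C$ is in $\mathbf{Im}^*\mathbf{Ex}^a$ (respectively, $\mathbf{DIm}^d\mathbf{Ex}^a$) if some machine $\mathbf{Ex}^a$-succeeds for every $f\in\mathcal C$ on every such sequence for $f$.

## 3 Randomly Inaccurate Data

### 3.1 Channels

**Definition 2** A *channel* $W$ consists of a finite output alphabet and, for each $u\in A$, a distribution $W_u$ on that alphabet whose probabilities are computable reals. For a finite or infinite sequence $h$ over $A$, $W_h$ is the product of the distributions $W_{h(x)}$. For a probability measure $\nu$ on such sequences, $\nu W=\int W_h\,d\nu(h)$.

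A machine observing $f$ through $W$ receives, in order, the terms of a sequence $Y$ with distribution $W_f$. The three kinds of inaccuracy in [15] have the following random forms.

- **Noisy data:** The output is a set containing $f(x)$. With probability $q<1$ it also contains randomly chosen spurious values.
- **Incomplete data:** The output is a blank with probability $q<1$, and is $f(x)$ otherwise.
- **Imperfect data:** Here $A=\{0,1\}$. The output is a blank with probability $q<1$. Otherwise it is $f(x)$, flipped with probability $p<1/2$. We call this channel $U^{p,q}$, and drop the blank from its alphabet if $q=0$.

The rates $p$ and $q$ are always computable.

### 3.2 Identification Criteria

**Definition 3** $\mathbf M$ $\mathbf{Ex}^a$-*identifies $f$ through $W$* if, for $W_f$-almost every $Y$, it $\mathbf{Ex}^a$-succeeds for $f$ on every finite variant of $Y$. A class is in $\mathbf{Ex}^a[W]$ if one machine so identifies all its members. $\mathbf{Bc}^a[W]$ is defined in the same way.

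Thus finitely many arbitrary readings are tolerated, as they are in Definition 1. If all the probabilities $W_u(y)$ are positive, the clause about finite variants is redundant, since the closure of a null set under finite variation is then null.

Our negative results hold in the following strong form.

**Definition 4** Let $\mathrm{Succ}(\mathbf M,f)$ be the set of sequences on which $\mathbf M$ $\mathbf{Bc}^l$-succeeds for $f$ for some $l\in\mathbb N$. A class $\mathcal C$ is $V$-*hard* if, for every machine $\mathbf M$,
$$\inf_{f\in\mathcal C}V_f(\mathrm{Succ}(\mathbf M,f))=0.$$

A $V$-hard class lies outside $\mathbf{Ex}^*[V]\cup\bigcup_{l\in\mathbb N}\mathbf{Bc}^l[V]$.

### 3.3 Comparing Channels

**Definition 5** $\rho(W,V)$ is the infimum of the reals $\theta>0$ such that
$$D(\pi W\|W_u)\le\theta\,D(\pi V\|V_u)$$
for all $u\in A$ and all distributions $\pi$ on $A$. The inequality counts as true when its right side is infinite. If there is no such $\theta$, then $\rho(W,V)=\infty$.

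**Definition 6** $W$ *signals past* $V$ if, for every $\delta>0$, there are $n$, a word $g\in A^n$ and a distribution $\nu$ on $A^n$ with
$$\|\nu W-W_g\|>1-\delta\qquad\text{and}\qquad\|\nu V-V_g\|<\delta.$$

Intuitively, replacing $g$ by a word drawn from $\nu$ is nearly always noticed through $W$, and is nearly invisible through $V$.

## 4 Hierarchy Results

The first theorem turns one hidden bit into a separation of identification criteria.

**Theorem 7** *If $W$ signals past $V$, then $\mathbf{Ex}[W]$ contains a $V$-hard class.*

We state the diagonalization separately, since it is used again in Section 6.

**Definition 8** A *hidden code* for $V$ is a computable sequence of words $g_n\in A^{L_n}$ and nonempty sets $S_n\subseteq A^{L_n}-\{g_n\}$ such that each $S_n$ carries a distribution $\nu_n$ with $\|\nu_nV-V_{g_n}\|\le2^{-n}$.

Given a hidden code, divide $\mathbb N$ into consecutive blocks, where block $n$ has $L_n+1$ positions. The last position of each block is *free*. Block $n$ of a function is *silent* if its first $L_n$ values form $g_n$, and *active* if they form a member of $S_n$. A function, or a word made of whole blocks, is *coded* if each of its blocks is silent or active. The *trace* of a coded function maps $n$ to $1$ if block $n$ is active, and to $0$ otherwise.

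**Lemma 9** *For every hidden code for $V$, there are a $V$-hard class $\mathcal C$ of coded functions and a machine with the following property. For each $f\in\mathcal C$, the machine converges to a program for $f$ on every $*$-imperfect information sequence for the trace of $f$.*

PROOF. The construction descends through levels, as in diagonalizations against teams [20]. Let $\mathbf M_1,\mathbf M_2,\ldots$ be an effective list of the partial computable maps from output words of $V$ to programs, in which each map occurs infinitely often. We define one function $f_m$ for each $m\ge1$.

For $0\le j\le m$, *pattern* $(m,j)$ makes block $n$ active if $(n\bmod(m+2))\le j$, and silent otherwise. A *$j$-extension* of a coded word $\sigma$ is a longer coded word that extends $\sigma$ and whose new blocks follow pattern $(m,j)$.

For coded words $\sigma\subseteq\tau$, let $\mathrm{Bad}(\sigma,\tau)$ consist of the output words $\eta$ of length $|\tau|$ with the following property:

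> for some $t$ with $|\sigma|\le t\le|\tau|$, the program $\mathbf M_m(\eta[t])$ is defined, and it halts with a value other than $\tau(x)$ on more than $|\sigma|$ free positions $x<|\tau|$.

This set depends on $\tau$ only through its length and its free values. Put
$$\beta(\sigma,\tau)=V_\tau(\mathrm{Bad}(\sigma,\tau)).$$
For rational $r$, the relation $\beta(\sigma,\tau)>r$ is r.e.

*Procedure $j$*, started at a word $\sigma_0$, works in stages. In stage $s$ it searches, by dovetailing, for a $j$-extension $\sigma_{s+1}$ of $\sigma_s$ with
$$\beta(\sigma_s,\sigma_{s+1})>(j-1)/m.$$
If there is none, the procedure *stalls at* $\sigma_s$.

Start procedure $m$ at a fixed word of $m$ silent blocks. Whenever procedure $j$ stalls at a word, start procedure $j-1$ at that word. Procedure $0$ cannot stall. Let $f_m$ be the union of the words produced by the first procedure that does not stall. Then $f_m$ is computable. Let $\mathcal C=\{f_m\mid m\ge1\}$.

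**Claim 10** *A program for $f_m$ can be found in the limit from any $*$-imperfect information sequence for its trace.*

PROOF. Suppose procedure $j$ produces $f_m$. Then the trace is a finite variant of pattern $(m,j)$. This pattern alternates $j+1$ ones with $m+1-j$ zeros, so distinct patterns differ infinitely often. Search for the least triple $(m',j',n_0)$ such that no received pair with argument at least $n_0$ contradicts pattern $(m',j')$. In the limit this gives $m$ and $j$.

Procedures $m,\ldots,j+1$ all stall, so their last words can be found successively in the limit. Output the program that runs procedure $j$ from its starting word. $\square$

**Claim 11** *If $\mathbf M_m$ is total, then $V_{f_m}(\mathrm{Succ}(\mathbf M_m,f_m))\le1/m+2^{1-m}$.*

PROOF. Write $f=f_m$, $S=\mathrm{Succ}(\mathbf M_m,f)$ and $\gamma=V_f(S)$. Let procedure $j$ produce $f$ through the words $\sigma_0,\sigma_1,\ldots$. Let $F$ be the event that $Y[|\sigma_{s+1}|]\in\mathrm{Bad}(\sigma_s,\sigma_{s+1})$ for infinitely many $s$. Then $V_f(F)\ge(j-1)/m$. Also $F\cap S=\emptyset$, because on $F$ there are arbitrarily late conjectures with arbitrarily many errors. If $j=m$, the claim follows.

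Suppose $j<m$, so that procedure $j+1$ stalled at $\sigma_0$. Let $\tau$ be any $j$-extension of $\sigma_0$. In each new block $n\equiv j+1\pmod{m+2}$, replace $g_n$ by an independent sample from $\nu_n$. The result is a random $(j+1)$-extension $\tau'$ with $\mathrm{Bad}(\sigma_0,\tau')=\mathrm{Bad}(\sigma_0,\tau)$. Every outcome has $\beta(\sigma_0,\tau')\le j/m$, and the average of $V_{\tau'}$ is within $\sum_{n\ge m}2^{-n}$ of $V_\tau$. Hence
$$\beta(\sigma_0,\tau)\le j/m+2^{1-m}.\tag{1}$$

Let $\varepsilon>0$. Choose $l$, and then $s$, so large that, with $t=|\sigma_s|$, the events
$$F'=F\cap\{Y\mid Y[t]\in\mathrm{Bad}(\sigma_0,\sigma_s)\},\qquad S'=S\cap\{Y\mid\varphi_{\mathbf M_m(Y[t])}=^lf\}$$
have probabilities at least $V_f(F)-\varepsilon$ and $\gamma-\varepsilon$, respectively. Form $\tau$ by appending to $\sigma_s$ the next $|\sigma_0|+l+1$ blocks of $f$, with the free value of each appended block changed.

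If $Y\in F'\cup S'$, then every extension of $Y[t]$ to length $|\tau|$ belongs to $\mathrm{Bad}(\sigma_0,\tau)$. For $F'$ this is immediate. For $S'$, the conjecture at time $t$ agrees with $f$ on more than $|\sigma_0|$ of the changed positions. Since $\tau$ and $f$ agree below $t$, and $F'$ and $S'$ are disjoint,
$$\beta(\sigma_0,\tau)\ge(j-1)/m+\gamma-2\varepsilon.$$
Comparing with (1) and letting $\varepsilon\to0$ proves the claim. $\square$

Every machine is $\mathbf M_m$ for arbitrarily large $m$. Thus $\mathcal C$ is $V$-hard. ∎

PROOF OF THEOREM 7. Take $g,\nu$ as in Definition 6 for a small $\delta$. There is a set $T$ with $W_g(T)<\delta$ and $\nu W(T)>1-\delta$. By Markov's inequality, the set $S=\{w\mid W_w(T)>1-\sqrt\delta\}$ has $\nu(S)\ge1-\sqrt\delta$. After conditioning $\nu$ on $S$, we have $\|\nu V-V_g\|<\delta+\sqrt\delta$.

So for each $n$ there are $g_n,S_n,T_n$ and a rational distribution $\nu_n$ on $S_n$ such that
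$$\|\nu_nV-V_{g_n}\|<2^{-n},\qquad W_{g_n}(T_n)<2^{-n-1},\qquad W_w(T_n)>1-2^{-n-1}\quad(w\in S_n).$$
These objects are finite and the inequalities are strict, so they can be found by search. They form a hidden code. Let $\mathcal C$ be the class given by Lemma 9.

When observing $f\in\mathcal C$ through $W$, declare block $n$ active just in case its first $L_n$ outputs form a member of $T_n$. Almost surely only finitely many declarations are wrong, and this remains true on all finite variants of the data. Feeding the declarations to the machine of Lemma 9 shows that $\mathcal C\in\mathbf{Ex}[W]$. ∎

To construct signals we use a standard truncated second moment estimate.

**Lemma 12** *Let $Q_k\ll R_k$, for $1\le k\le K$, be distributions on finite sets, and let $R=\prod_kR_k$. Let $Q$ be obtained from $R$ by replacing $R_k$ with $Q_k$ for one uniformly chosen $k$. If $Q_k\{y\mid Q_k(y)>HR_k(y)\}\le\varepsilon$ for every $k$, then $\|Q-R\|\le\varepsilon+\sqrt{H/K}$.*

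PROOF. Under $R$, the likelihood ratios $Z_k=Q_k/R_k$ are independent with mean $1$, and their average is $Q/R$. Let $Z_k'=Z_k$ if $Z_k\le H$, and $Z_k'=0$ otherwise. Then $Z'_k$ has variance at most $H$, and $\mathbb E(Z_k-Z_k')\le\varepsilon$. Hence
$$2\|Q-R\|=\mathbb E|Q/R-1|\le\sqrt{H/K}+2\varepsilon.\qquad∎$$

**Theorem 13** *If $\rho(W,V)>1$, then $W$ signals past $V$.*

PROOF. Choose $u,\pi$ and reals with
$$D(\pi V\|V_u)<r_1<r_2<r_3<D(\pi W\|W_u).$$
Take $K=\lceil e^{r_2L}\rceil$ slots of length $L$. Let $g$ have value $u$ everywhere. To draw from $\nu$, choose one slot uniformly and replace its values by independent samples from $\pi$.

Apply Lemma 12 with $Q_k=(\pi V)^L$, $R_k=(V_u)^L$ and $H=e^{r_1L}$. By the law of large numbers we may take $\varepsilon\to0$ as $L\to\infty$. Hence $\|\nu V-V_g\|\to0$.

Let $T$ be the set of output words $\eta$ of length $L$ with $(\pi W)^L(\eta)>e^{r_3L}(W_u)^L(\eta)$. Then $(W_u)^L(T)\le e^{-r_3L}$. Also $(\pi W)^L(T)\to1$. This follows from the law of large numbers if $D(\pi W\|W_u)$ is finite. Otherwise, a symbol impossible under $W_u$ occurs with probability tending to $1$.

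The event that the output of some slot lies in $T$ thus has $\nu W$-probability tending to $1$, and $W_g$-probability at most $Ke^{-r_3L}\to0$. ∎

## 5 Comparison Between Different Types of Inaccuracies

### 5.1 A Simulation Theorem

We next show that signalling is the only obstacle to replacing one channel by another.

**Theorem 14** *If $W$ does not signal past $V$, then $\mathbf{Ex}^a[W]\subseteq\mathbf{Ex}^a[V]$ for all $a$, and $\mathbf{Bc}[W]\subseteq\mathbf{Bc}[V]$.*

In general, data from $V$ cannot be converted into data from $W$. Instead, the new machine tests statements about how the old machine would behave.

**Definition 15** A function $f$ is $V$-*separated* from a closed set $P\subseteq A^{\mathbb N}$ if, for every probability measure $\nu$ on $P$ and every $m$, the restrictions of $\nu V$ and $V_f$ to the coordinates $x\ge m$ are mutually singular.

This holds, in particular, if some tail event has probability $0$ under $V_f$ and probability $1$ under $V_h$ for every $h\in P$.

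The next lemma is related to randomness tests for classes of measures [6]. The minimax argument in its proof goes back to Le Cam and Kraft [17].

**Lemma 16** *From an index of an effectively closed set $P$ and a number $k$, one can effectively obtain a procedure $\mathrm{Test}(P,k)$ which reads $Y$, may reject it at a finite time, and has the following properties.*

*(a) It ignores the first $k$ terms of $Y$.*

*(b) For each $h\in P$, it rejects with $V_h$-probability at most $2^{-k}$.*

*(c) If $f\in\mathcal R_A$ is $V$-separated from $P$, then for $V_f$-almost every $Y$ it rejects every finite variant of $Y$.*

PROOF. Let $P^{(n)}$ be the set of words of length $n$ with no prefix excluded in the first $n$ steps of the enumeration defining $P$. The corresponding sets of infinite sequences decrease to $P$.

Suppose $f$ is $V$-separated from $P$. We first show that, for all $m$ and $\varepsilon>0$, there are $n>m$ and an event $T$, depending only on the coordinates in $[m,n)$, such that
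$$V_{f[n]}(T)>1-\varepsilon\qquad\text{and}\qquad V_w(T)<\varepsilon\ \text{ for all }w\in P^{(n)}.\tag{2}$$

This is trivial if some $P^{(n)}$ is empty. Otherwise, let $\gamma_n$ be the least distance on the coordinates $[m,n)$ between $V_f$ and a mixture $\nu_nV$, with $\nu_n$ a distribution on $P^{(n)}$. Extend the minimizing distributions to infinite sequences. By compactness, a subsequence converges weakly to a measure $\nu$ on $P$. On the coordinates $x\ge m$, the distance between $\nu V$ and $V_f$ is at most $\sup_n\gamma_n$. Hence $\sup_n\gamma_n=1$.

Choose $n$ with $\gamma_n>1-\varepsilon/2$. By the finite dimensional minimax theorem, there is a $[0,1]$-valued function $\psi$ of the coordinates $[m,n)$ such that
$$\mathbb E_{V_f}\psi-\mathbb E_{V_w}\psi>1-\varepsilon/2\qquad\text{for all }w\in P^{(n)}.$$
By Markov's inequality, $T=\{\psi>1/2\}$ satisfies (2).

$\mathrm{Test}(P,k)$ does the following in parallel for all $e,j$. It searches for $n$ and $T$ satisfying (2) with $m=k+j$, with $\varepsilon=2^{-k-e-j-2}$, and with $\varphi_e[n]$ in place of $f[n]$. Here $\varphi_e[n]$ must be defined and belong to $A^n$. Let $T_{e,j}$ be the first event found, if there is one. The test rejects $Y$ on discovering that $Y$ lies in some $T_{e,j}$.

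Property (a) is clear, and (b) follows by summing over $e$ and $j$. For (c), take $e$ with $\varphi_e=f$. Then $T_{e,j}$ exists for every $j$, and almost every $Y$ belongs to all but finitely many of these events. Since $T_{e,j}$ ignores the first $j$ coordinates, the same is true of every finite variant of $Y$. ∎

**Lemma 17** *Let $(i_s,P_s)_{s\in\mathbb N}$ be a computable sequence of programs and effectively closed sets. Suppose that, for each $f\in\mathcal C$,*

*(i) $f\in P_s$ for some $s$, and*

*(ii) $f$ is $V$-separated from $P_s$ whenever $\varphi_{i_s}\ne^af$.*

*Then $\mathcal C\in\mathbf{Ex}^a[V]$.*

PROOF. At time $n$, run the first $n$ of the tests $\mathrm{Test}(P_s,k)$ for $n$ steps on the available data. Output $i_s$ for the first one that has not rejected, or $0$ if there is none.

Fix $f\in\mathcal C$. For almost every $Y$, the following statements hold on every finite variant of $Y$. By (i) and Lemma 16(a, b), some test never rejects. By (ii) and Lemma 16(c), every test with $\varphi_{i_s}\ne^af$ rejects. So the machine converges to a program $i$ with $\varphi_i=^af$. ∎

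The following lemma uses the idea of merging of conditional distributions [7].

**Lemma 18** *Suppose $W$ does not signal past $V$. If $f$ is $W$-separated from $P$, then $f$ is $V$-separated from $P$.*

PROOF. Fix $\delta\in(0,1)$ for which the condition in Definition 6 fails. Suppose, for some $\nu$ on $P$ and some $m$, that the restrictions $\mu$ of $\nu V$ and $\mu_0$ of $V_f$ to the coordinates $x\ge m$ are not mutually singular.

Let $Z$ be the density, with respect to $\mu_0$, of the absolutely continuous part of $\mu$. For some $c>0$, the event $G=\{c\le Z<(1+\delta/3)c\}$ has positive $\mu_0$-measure. By martingale convergence, the likelihood ratios of initial segments converge $\mu_0$-almost surely to $Z$. Together with Lévy's zero-one law, this gives an output word $\tau$ on some interval $[m,m')$ such that
$$\mu_0(G\mid\tau)>1-\delta/3\qquad\text{and}\qquad0<\mu(\tau)<(1+\delta/3)\,c\,\mu_0(\tau).$$
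Consequently, for every event $E$,
$$\mu(E\mid\tau)\ge\frac{\mu_0(E\cap G\mid\tau)}{1+\delta/3}\ge\mu_0(E\mid\tau)-\frac{2\delta}3.$$

On the coordinates $x\ge m'$, these two conditional measures are $\nu'V$ and $V_f$, where $\nu'$ is the posterior of $\nu$ given $\tau$. The measure $\nu'$ is again carried by $P$. On each interval $[m',n)$ the distance between $\nu'V$ and $V_f$ is less than $\delta$. By the choice of $\delta$, the distance there between $\nu'W$ and $W_f$ is at most $1-\delta$. Letting $n\to\infty$ shows that $f$ is not $W$-separated from $P$. ∎

PROOF OF THEOREM 14. For an effectively closed set $E$ of output sequences of $W$ and a rational $r>0$, let
$$P(E,r)=\{h\in A^{\mathbb N}\mid W_h(E)\ge r\}.$$
This set is effectively closed, uniformly in $E$ and $r$. Indeed, $W_h(E)$ is a decreasing limit of reals, each computable from a finite part of $h$.

Let $E^*$ be the closure of $E$ under finite variation. By Kolmogorov's zero-one law, $W_h(E^*)=1$ for all $h\in P(E,r)$. Lemma 18 therefore gives
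$$W_f(E^*)=0\ \Longrightarrow\ f\text{ is }V\text{-separated from }P(E,r).\tag{3}$$

Suppose $\mathbf M$ $\mathbf{Ex}^a$-identifies $\mathcal C$ through $W$. Let
$$E_{i,n}=\{Y\mid(\forall t\ge n)[\mathbf M(Y[t])=i]\},$$
and list all pairs $(i,P(E_{i,n},r))$. For $f\in\mathcal C$, some $E_{i,n}$ has positive $W_f$-measure. This gives condition (i) of Lemma 17. If $\varphi_i\ne^af$, then $W_f(E_{i,n}^*)=0$, so (3) gives condition (ii). Thus $\mathcal C\in\mathbf{Ex}^a[V]$.

Now suppose $\mathbf M$ $\mathbf{Bc}$-identifies $\mathcal C$ through $W$. For $w\in A^k$, let $E_w$ be the set of $Y$ such that, for all $t\ge k$ and $x<k$, the value $\varphi_{\mathbf M(Y[t])}(x)$ is undefined or equals $w(x)$. This set is effectively closed. Let $P_w=P(E_w,1/2)$. For $f\in\mathcal C$, we have $f\in P_{f[k]}$ for all large $k$, and $W_f(E_w^*)=0$ whenever $w\ne f[k]$.

For each $k$, the new machine runs $\mathrm{Test}(P_w,k)$ for all $w\in A^k$ until at most one of these tests has not rejected. Let $w_k$ be the surviving word, or any word of length $k$ if none survives. By (3) and Lemma 16, almost surely, on every finite variant of the data, each $w_k$ becomes defined and $w_k=f[k]$ for all large $k$.

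At each time the machine takes the largest $k$ for which $w_k$ is already defined, and outputs the following program. On input $x$, search for a $z$ with
$$W_{w_k}\{\eta\mid\varphi_{\mathbf M(\eta)}(x)=z\}>1/2,$$
and return $z$. For large $k$, the conjecture $\mathbf M(Y[k])$ computes $f$ with $W_f$-probability greater than $1/2$. So this program computes $f$ for all large $k$. Thus $\mathcal C\in\mathbf{Bc}[V]$. ∎

### 5.2 The Threshold

It remains to exclude signalling by a condition on single observations. Relative entropy cannot be used directly, because two measures may be close in distance and still have large relative entropy. We use a fractional moment instead.

**Theorem 19** *If $\rho(W,V)<1$, then $W$ does not signal past $V$.*

PROOF. Fix $\theta<1$ as in Definition 5. Let $A_u=\{v\in A\mid V_v\ll V_u\}$. For $v\in A_u$ we also have $W_v\ll W_u$, since $D(W_v\|W_u)$ is finite. Let $H\ge2$ bound all ratios $W_v(y)/W_u(y)$ and $V_v(y)/V_u(y)$ with nonzero denominator.

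For $0<\alpha<1$, put
$$\Psi(z)=z\ln z-z+1,\qquad\Psi_\alpha(z)=\frac{1-\alpha+\alpha z-z^\alpha}{\alpha(1-\alpha)}.$$
Both functions and their first derivatives vanish at $1$. Their second derivatives are $z^{-1}$ and $z^{\alpha-2}$. Hence $\Psi_\alpha/\Psi\to1$ uniformly on $[1/2,H]-\{1\}$ as $\alpha\to1$. The same holds on $[0,1/2]$, where $\Psi$ is bounded away from $0$ and
$$0\le\Psi_\alpha(z)-\Psi(z)=\int_z^1(s-z)(s^{\alpha-2}-s^{-1})\,ds\le1/\alpha-1.$$
Fix $\alpha$ such that $\sqrt\theta\,\Psi\le\Psi_\alpha\le\Psi/\sqrt\theta$ on $[0,H]$.

Let $\pi$ be a distribution on $A_u$. Let $Z$ be the ratio $\pi W/W_u$ under $W_u$, and let $Z'$ be the ratio $\pi V/V_u$ under $V_u$. Both have mean $1$, so $\mathbb E\Psi(Z)$ and $\mathbb E\Psi(Z')$ are the two relative entropies in Definition 5. Thus
$$\mathbb E\Psi_\alpha(Z)\le\mathbb E\Psi(Z)/\sqrt\theta\le\sqrt\theta\,\mathbb E\Psi(Z')\le\mathbb E\Psi_\alpha(Z').$$
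Equivalently, $\mathbb EZ^\alpha\ge\mathbb EZ'^\alpha$. By homogeneity, for all weights $c_v\ge0$,
$$\mathbb E_{y\sim W_u}\Big(\sum_{v\in A_u}c_v\frac{W_v(y)}{W_u(y)}\Big)^\alpha\ \ge\ \mathbb E_{y\sim V_u}\Big(\sum_{v\in A_u}c_v\frac{V_v(y)}{V_u(y)}\Big)^\alpha.\tag{4}$$

Now suppose $g\in A^n$ and $\nu$ satisfy the inequalities of Definition 6 for a small $\delta$. Let $b$ be the least positive probability $V_v(y)$. A word $w$ having some $w(x)\notin A_{g(x)}$ produces an output impossible under $V_g$ with probability at least $b$. Such words therefore have total $\nu$-measure less than $\delta/b$. Condition $\nu$ on the remaining words. The two inequalities then hold with $\delta'=\delta+\delta/b$ in place of $\delta$.

Take independent $Y\sim W_g$ and $Y'\sim V_g$. For $0\le i\le n$, let
$$Z_i=\sum_w\nu(w)\prod_{x<i}\frac{W_{w(x)}(Y_x)}{W_{g(x)}(Y_x)}\ \prod_{i\le x<n}\frac{V_{w(x)}(Y'_x)}{V_{g(x)}(Y'_x)}.$$
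Conditioning on all coordinates other than $i$ and applying (4) gives $\mathbb EZ_{i+1}^\alpha\ge\mathbb EZ_i^\alpha$. Hence
$$\mathbb EZ_n^\alpha\ge\mathbb EZ_0^\alpha\ge\mathbb E\min(1,Z_0)=1-\|\nu V-V_g\|>1-\delta'.$$

On the other hand, there is a set $T$ with $W_g(T)<\delta'$ and $\nu W(T)>1-\delta'$. Since $Z_n=\nu W/W_g$, Hölder's inequality on $T$ and on its complement gives
$$\mathbb EZ_n^\alpha\le(\delta')^{1-\alpha}+(\delta')^\alpha.$$
The constants $\alpha$ and $b$ depend only on the channels. So the two bounds are incompatible for small $\delta$. ∎

We can now state the main result. Let $W^\varepsilon$ be the channel that replaces the output of $W$ by a new blank symbol with probability $\varepsilon$.

**Theorem 20** *Let $W,V$ be channels, and let $\mathbf I$ be $\mathbf{Bc}$ or any of the criteria $\mathbf{Ex}^a$.*

*(a) $\mathbf I[W]\subseteq\mathbf I[V]$ if and only if $W$ does not signal past $V$.*

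*(b) If $\rho(W,V)<1$, then $\mathbf I[W]\subseteq\mathbf I[V]$.*

*(c) If $\rho(W,V)>1$, then $\mathbf{Ex}[W]$ contains a $V$-hard class.*

*(d) $\rho(W,V)\le1$ if and only if $\mathbf I[W^\varepsilon]\subseteq\mathbf I[V]$ for all rational $\varepsilon\in(0,1)$.*

PROOF. Part (a) follows from Theorems 7 and 14, part (b) from Theorems 14 and 19, and part (c) from Theorems 7 and 13. Part (d) follows from (b) and (c), because $\rho(W^\varepsilon,V)=(1-\varepsilon)\rho(W,V)$. ∎

### 5.3 Noisy, Incomplete and Imperfect Data

Call $V$ *revealing* if, for all $u\ne v$, some output is possible under $V_v$ and impossible under $V_u$. The channels for noisy data and for incomplete data are revealing at every rate $q<1$. In contrast with the density hierarchies of [15], their rates turn out to be irrelevant.

**Corollary 21** *If $V$ is revealing, then for every channel $W$,*
$$\mathbf{Ex}^a[W]\subseteq\mathbf{Ex}^a[V]=\mathbf{Im}^*\mathbf{Ex}^a.$$

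PROOF. $D(\pi V\|V_u)$ is infinite unless $\pi$ is concentrated on $u$. Hence $\rho(W,V)=0$, which gives the inclusion. In particular, all revealing channels have the same power as the identity channel $\mathrm{Id}$. Clearly $\mathbf{Im}^*\mathbf{Ex}^a\subseteq\mathbf{Ex}^a[\mathrm{Id}]$.

Conversely, let $\mathbf M$ identify $f$ through $\mathrm{Id}$, and let $G$ be $*$-imperfect for $f$. Call $(i,n)$ *viable* if some $h\in A^{\mathbb N}$ agrees with all pairs of $G$ having argument at least $n$ and satisfies $\mathbf M(h[t])=i$ for all $t\ge n$. Taking $h=f$ shows that some pair is viable. Any witness $h$ is a finite variant of $f$, so every viable pair has $\varphi_i=^af$. By König's lemma, failure of viability is discovered at a finite time. Thus the least viable pair can be found from $G$ in the limit. ∎

For imperfect data the threshold has a closed form. From here on $A=\{0,1\}$. For $0<p<1/2$ and $0\le q<1$, let
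$$\chi(p,q)=\frac{(1-q)(1-2p)^2}{p(1-p)},\qquad\kappa(p,q)=(1-q)(1-2p)\ln\frac{1-p}p.$$

**Theorem 22** *For $p,p'\in(0,1/2)$ and $q,q'\in[0,1)$,*
$$\rho(U^{p,q},U^{p',q'})=\max\left\{\frac{\chi(p,q)}{\chi(p',q')},\ \frac{\kappa(p,q)}{\kappa(p',q')}\right\}.$$

Both $\chi$ and $\kappa$ decrease strictly in $p$, and $\rho(U^{0,q'},U^{p,q})=\infty$ for $p>0$. Theorem 20 and Corollary 21 therefore give the following, which includes the comparison of the two instruments in the introduction.

**Corollary 23** *If $0<p<p'<1/2$ and $q,q'\in[0,1)$, then*
$$\mathbf{Ex}^a[U^{p',q}]\subset\mathbf{Ex}^a[U^{p,q}]\subset\mathbf{Ex}^a[U^{0,q'}].$$

PROOF OF THEOREM 22. By symmetry, it suffices to take $u=0$ and $\pi=(1-\lambda,\lambda)$. Let $F(\lambda)=D(\pi U^{p,q}\|U^{p,q}_0)$. Direct calculation gives $F(0)=F'(0)=0$, $F(1)=\kappa(p,q)$ and
$$F''(\lambda)=\frac{(1-q)(1-2p)^2}{p(1-p)+(1-2p)^2\lambda(1-\lambda)}.$$
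In particular, $F''(0)=\chi(p,q)$. Define $\tilde F$ similarly from $p',q'$, and let $r$ be the maximum in the statement. The cases $\lambda\to0$ and $\lambda=1$ show that $\rho\ge r$.

Let $\psi=F-r\tilde F$. We must show that $\psi\le0$. The sign of $\psi''$ is that of an affine function of $\lambda(1-\lambda)$, and $\psi''(0)\le0$. So on $[0,1/2]$ the function $\psi'$ is first nonincreasing and then nondecreasing. Since $\psi''(\lambda)=\psi''(1-\lambda)$,
$$\psi'(1/2)=\int_0^1(1-\lambda)\psi''(\lambda)\,d\lambda=\psi(1)\le0.$$
As $\psi'(0)=\psi(0)=0$, both $\psi'$ and $\psi$ are nonpositive on $[0,1/2]$. The same symmetry gives $\psi(\lambda)=\psi(1-\lambda)+(2\lambda-1)\psi(1)$, which is nonpositive for $\lambda\ge1/2$. ∎

The resulting order is not linear. For example, $(\chi,\kappa)$ is about $(7.1,\,1.76)$ for $U^{0.1,\,0}$ and about $(19.4,\,0.90)$ for $U^{0.01,\,0.8}$. Each of these two channels allows identification of a class that is hard for the other.

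## 6 Comparison with Adversarial Inaccuracies

We now locate the random criteria relative to those of [15]. Density is too coarse a scale for this purpose. For $n\ge1$, let $\ell(n)=\sqrt{n\ln\ln(n+2)}$.

**Definition 24** Let $c\ge0$. An information sequence $G$ is $c$-*Limperfect* for $f$ if $\limsup_n\mathrm{err}_n(G,f)/\ell(n)\le c$. The criterion $\mathbf{LIm}^c\mathbf{Ex}^a$ is defined from these sequences as in Definition 1.

**Theorem 25** *Let $0<p<1/2$, $0\le q<1$ and $c_0=1/\sqrt{2\chi(p,q)}$.*

*(a) If $c\ge c_0$, then $\mathbf{LIm}^c\mathbf{Ex}^a\subseteq\mathbf{Ex}^a[U^{p,q}]$.*

*(b) If $c<c_0$, then $\mathbf{LIm}^c\mathbf{Ex}$ contains a $U^{p,q}$-hard class.*

Every $c$-Limperfect sequence is $0$-Dimperfect. Together with Corollary 23, this places the whole density hierarchy for imperfect data strictly below the whole random hierarchy.

**Corollary 26** *For all $p<1/2$ and $q<1$, $\mathbf{DIm}^0\mathbf{Ex}^a\subset\mathbf{Ex}^a[U^{p,q}]$.*

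PROOF OF THEOREM 25. Write $V=U^{p,q}$ and $\chi=\chi(p,q)$.

(a) We may assume $c=c_0$. Let $\mathbf M$ witness $\mathcal C\in\mathbf{LIm}^c\mathbf{Ex}^a$. We regard a binary sequence as an information sequence listed in order of argument. Let $d_{m,n}(h,h')$ count the differences between $h$ and $h'$ on $[m,n)$.

For a nonempty binary word $\sigma$ and a rational $r>c$, call an extension $\tau$ of $\sigma$ *$r$-close* to $h$ if $d_{|\sigma|,n}(\tau,h)<r\ell(n)$ whenever $|\sigma|<n\le|\tau|$. Let $P_{\sigma,r}$ be the set of $h$ such that $\mathbf M(\tau)=\mathbf M(\sigma)$ for every extension $\tau$ that is $r$-close to $h$. These sets are uniformly effectively closed. We apply Lemma 17 to the pairs $(\mathbf M(\sigma),P_{\sigma,r})$. Its first condition follows from a locking argument in the style of [8].

**Claim 27** *Every $f\in\mathcal C$ belongs to some $P_{\sigma,r}$.*

PROOF. Suppose not, and choose rationals $r_s$ decreasing to $c$. Starting from $\sigma_0=f[1]$, we construct words satisfying
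$$d_{0,|\sigma_s|}(\sigma_s,f)\le\ell(|\sigma_s|)/(s+1).$$
Given $\sigma_s$, choose an extension that is $r_s$-close to $f$ and on which $\mathbf M$ changes its conjecture. Append values of $f$ until the inequality for $s+1$ holds, and call the result $\sigma_{s+1}$.

For $|\sigma_s|<n\le|\sigma_{s+1}|$, the union of these words has at most $(r_s+1/(s+1))\ell(n)$ errors below $n$. So it is $c$-Limperfect for $f$. But $\mathbf M$ diverges on it, a contradiction. $\square$

**Claim 28** *If $f\in\mathcal C$, $\varphi_{\mathbf M(\sigma)}\ne^af$ and $h\in P_{\sigma,r}$, then $\limsup_nd_{0,n}(f,h)/\ell(n)>2c$.*

PROOF. Otherwise, choose $m\ge|\sigma|$ with $d_{0,n}(f,h)<2r\ell(n)$ for all $n\ge m$. Let $h'$ begin with $\sigma$ and then follow $h$, except that it follows $f$ at every second argument $x\ge m$ where $f$ and $h$ differ. Each initial segment of $h'$ extending $\sigma$ is $r$-close to $h$. So $\mathbf M$ converges on $h'$ to $\mathbf M(\sigma)$. However,
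$$d_{0,n}(f,h')\le m+1+d_{0,n}(f,h)/2,$$
so $h'$ is $c$-Limperfect for $f$. This is a contradiction. $\square$

Let $f,\sigma,r$ be as in Claim 28, and put
$$\xi_x=\frac{V_{1-f(x)}(Y_x)}{V_{f(x)}(Y_x)}-1,\qquad\Sigma_n=\sum_{x<n}\xi_x.$$
Under $V_f$, the $\xi_x$ are independent and identically distributed, with mean $0$ and variance $\chi$. The law of the iterated logarithm [14] states that then $\limsup_n\Sigma_n/\ell(n)=\sqrt{2\chi}$ almost surely.

Let $h\in P_{\sigma,r}$. Under $V_h$, the sum $\Sigma_n$ has mean $\chi\,d_{0,n}(f,h)$ and variance $O(n)$. Hence $(\Sigma_n-\chi\,d_{0,n}(f,h))/\ell(n)\to0$ in probability. Take a subsequence realizing the upper limit in Claim 28, and a further subsequence on which this convergence is almost sure. It follows that, $V_h$-almost surely,
$$\limsup_n\Sigma_n/\ell(n)>2c\chi=\sqrt{2\chi}.$$
This is a tail event of $V_f$-probability $0$. So $f$ is $V$-separated from $P_{\sigma,r}$, and Lemma 17 proves (a).

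(b) Choose rationals $c<c_1<c_2<c_0$ and an integer $B\ge2$ such that
$$\gamma=\frac{2\chi c_2^2}{1-1/B}<1.$$
Let $I_k=[B^{k-1},B^k)$, and compute natural numbers $b_k$ with $|b_k-c_1\ell(B^k)|\le1$.

For large $K$, consider the following random modification of the zero function. Choose $k\in\{K+1,\ldots,2K\}$ uniformly. Put a $1$ at each position of $I_k$ independently with probability
$$\lambda_k=2c_2\,\ell(B^k)/|I_k|.$$
With probability tending to $1$ as $K\to\infty$, the chosen interval receives more than $2b_k$ ones.

Consider the output at a position of the chosen interval. Its log likelihood ratio against $V_0$ has mean $F(\lambda_k)=(\chi/2+o(1))\lambda_k^2$, with $F$ as in Theorem 22, and has variance $O(\lambda_k^2)$. Since $\ln\ln B^k=\ln K+O(1)$, the sum over $I_k$ has mean $(\gamma+o(1))\ln K$ and variance $O(\ln K)$, uniformly in $k$. Chebyshev's inequality and Lemma 12, with $H=K^{(1+\gamma)/2}$, show that the whole output is within distance $o(1)$ of the output for the zero function. This remains true after conditioning on the chosen interval receiving more than $2b_k$ ones.

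We can therefore build a hidden code as follows. Suppose block $n$ is to begin at position $N$. For $K\ge1$ with $B^K\ge N$, let $g_n$ be the zero word on $[N,B^{2K})$. Let $S_n$ consist of the words on this interval having more than $2b_k$ ones in some $I_k$ with $K<k\le2K$. Search for such a $K$ and a rational distribution $\nu_n$ on $S_n$ with $\|\nu_nV-V_{g_n}\|<2^{-n}$. By the preceding paragraph the search succeeds. Let $\mathcal C$ be the $V$-hard class given by Lemma 9.

Let $G$ be $c$-Limperfect for $f\in\mathcal C$. For all large $k$, at most $b_k$ arguments in $I_k$ are affected. Enumerate pairs by the following rules.

- Enumerate $(n,1)$ when, for some interval $I_k$ used in block $n$, more than $b_k$ distinct pairs $(x,1)$ with $x\in I_k$ have appeared in $G$.
- Enumerate $(n,0)$ when, for every interval $I_k$ used in block $n$, at least $|I_k|-b_k$ distinct pairs $(x,0)$ with $x\in I_k$ have appeared in $G$.

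For large $n$, a silent block produces $(n,0)$ and not $(n,1)$. An active block has an interval with at least $2b_k+1$ ones. On that interval $G$ contains more than $b_k$ pairs $(x,1)$ and fewer than $|I_k|-b_k$ pairs $(x,0)$. So it produces $(n,1)$ and not $(n,0)$.

The enumeration is thus $*$-imperfect for the trace of $f$. By Lemma 9, $\mathcal C\in\mathbf{LIm}^c\mathbf{Ex}$. ∎

## 7 Conclusions

One memoryless channel can replace another for identification in the limit exactly when no bit can be signalled through the second while remaining hidden from the first. The ratio $\rho$ decides this condition whenever $\rho\ne1$. We have not determined whether $\rho(W,V)=1$ always implies $\mathbf{Ex}[W]\subseteq\mathbf{Ex}[V]$. By Theorem 20(a), this is now a question about finite probability spaces alone.

Our simulations use the finiteness of the set of function values, and the fact that an omission is visible when it occurs. We leave open the corresponding comparisons for functions of unbounded range, and for random data whose order of arrival is chosen by an adversary, as is usual in language identification [1]. We also do not know whether Theorem 14 holds for $\mathbf{Bc}^l$ with $l\ge1$.
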